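\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short, Corrected Convergence Analysis of a Distributed
Gradient-based Algorithm under Coupled Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the Distributed Gradient-based Algorithm (DGA) of Qiu
and Lin (arXiv:2511.19723). They state a nonergodic $o(1/k)$ rate for convex
costs and a linear rate for strongly convex costs. Both theorems are false as
stated, so neither can be proved at full strength. We give exact
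counterexamples and derive corrected versions of both theorems from one short
lemma. All the $o(1/k)$ conclusions hold, under the original assumptions on
the problem, once the dual update is evaluated at $2x^{k+1}-x^k$ and the step
size is divided by five. For strongly convex costs, DGA itself needs only a
corrected parameter condition. It then attains the $o(1/k)$ rate with local
constraints and a linear rate without them. No rank condition is imposed on
the coupling matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

In resource allocation and economic dispatch, agents with private costs must
jointly meet an affine demand constraint. When the local subproblems are
expensive, it is attractive to let each agent take just one projected gradient
step per communication round. The Distributed Gradient-based Algorithm (DGA)
of Qiu and Lin \cite{QL} does this. Its main guarantee
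\cite[Section~4.1, Theorem~3]{QL} is that the squared Karush--Kuhn--Tucker
(KKT) errors are $o(1/k)$ for all smooth convex costs. A second result
\cite[Section~4.2, Theorem~4]{QL} asserts a linear rate under strong convexity.

DGA alternates descent and ascent in the manner of the Arrow--Hurwicz method,
whose limitations are known in the centralized setting. Ref.~\cite{HYY} showed
that this method can fail with tiny constant steps and that strong convexity
restores convergence. Ref.~\cite{BGP} explained its cycling in bilinear games
by a conserved quadratic energy. The standard remedy is the extrapolation of
Chambolle and Pock \cite{CP}. Ref.~\cite{HY} interpreted it through a symmetric
block metric, and Refs.~\cite{Condat,Vu} combined it with gradient steps.

A second group of works concerns linear rates. Ref.~\cite{AS} gave a short
proof for the centralized method without local constraints, and avoided a rank
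condition by confining the dual error to a subspace. Distributed methods were
analyzed in \cite{DCPA,NPGA}. Closest to ours is the framework of Li and Su
\cite{NPGA}, which contains both iterations studied below. Its theorem for
equality constraints \cite[Theorem~1]{NPGA} gives an explicit rate. It uses
three preparatory lemmas, full row rank of $[A_1\ \cdots\ A_n]$, and an
additional upper bound on the consensus step.

The contributions of this paper are the following.
\begin{enumerate}
\item We show that the two theorems of \cite{QL} are false as stated. On a
problem with zero costs, the main theorem fails for every connected graph and
every parameter choice that it allows.
\item We prove corrected versions of both theorems by comparing the images of
two \emph{arbitrary} states under one iteration. The resulting inequality
replaces the separate summability and monotonicity lemmas of \cite{QL}. It
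also replaces the second Lyapunov function, the three auxiliary parameters and
the five side inequalities used there for the linear rate. Unlike the linear
rate arguments in \cite{AS} and \cite[Theorem~1]{NPGA}, the inequality
accommodates projections. We do not compute the linear contraction factor.
\end{enumerate}
Several ingredients are borrowed. The extrapolation and its metric come from
\cite{CP,HY,Condat,Vu}, and the passage from a monotone summable sequence to an
$o(1/k)$ rate is as in \cite{DY}. The linear rate follows the error bound
approach of \cite{LT}, with the subspace idea of \cite{AS}. The invariant in
our first counterexample is the energy of \cite{BGP}. The proofs themselves
quote only textbook facts of convex analysis.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} the
iteration. Section~\ref{sec:conv} proves the two rates,
Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:end}
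summarizes.

\medskip\noindent\textbf{Notation}:
We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|z\|_M^2=z\T Mz$. For a sequence, $\Delta z^{k+1}=z^{k+1}-z^k$. The all-one
vector in $\R^n$ is $1_n$. For the closed convex set $X$, the projection is
$\mathcal P_X$ and the indicator function is $\sigma$, so that
$\partial\sigma(x)$ is the normal cone at $x$. Stacked vectors are written as
tuples.

\section{Problem Formulation}\label{sec:problem}

\subsection{Optimization Problem}
Let $X=X_1\times\cdots\times X_n$, with each $X_i\subseteq\R^p$ closed and
convex, and let $A_i\in\R^{m\times p}$, $d_i\in\R^m$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f(x)=\sum_{i=1}^n f_i(x_i)
\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-d_i)=0 .
\end{equation}
With $A=\operatorname{diag}(A_1,\dots,A_n)$, $d=(d_1,\dots,d_n)$ and
$S=1_n\T\otimes I_m$, the constraint reads $S(Ax-d)=0$. The assumptions are
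those of \cite{QL}. The first two are in force throughout.

\begin{assumption}\label{as:smooth}
Each $f_i:\R^p\to\R$ is convex with an $l_f$-Lipschitz gradient, $l_f>0$.
\end{assumption}
\begin{assumption}\label{as:slater}
Problem \eqref{eq:problem} has a solution, and it has a feasible point in the
relative interior of $X$.
\end{assumption}
\begin{assumption}\label{as:strong}
Each $f_i$ is $\mu$-strongly convex, $\mu>0$.\footnote{Ref.~\cite{QL} writes
this as $\|\nabla f_i(x)-\nabla f_i(\tilde x)\|\ge\mu\|x-\tilde x\|$. Under
Assumption~\ref{as:smooth} the two forms agree: the Hessian exists almost
everywhere and is positive semidefinite, and this bound forces its eigenvalues
to be at least $\mu$.}
\end{assumption}

For $u=x-\tilde x$ and $g=\nabla f(x)-\nabla f(\tilde x)$, we have the standard
inequality \cite[Theorems 2.1.5 and 2.1.12]{Nesterov}
\begin{equation}\label{eq:coco}
(l_f+\mu)\ip{g}{u}\ \ge\ \|g\|^2+\mu l_f\|u\|^2 ,
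\end{equation}
where $\mu=0$ if Assumption~\ref{as:strong} is not imposed.

\subsection{Communication Model}
The agents communicate over a connected undirected graph with weighted
Laplacian $\mathcal L$. The matrix $W=\mathcal L\otimes I_m$ is symmetric and
positive semidefinite. Its kernel consists of the vectors $1_n\otimes\bar y$,
and its range is $\ker S$. Let $\Pi$ be the orthogonal projector onto $\ker W$
and put $K=(W+\Pi)^{-1}$. Then $K\succ0$ and $KW=I-\Pi$, so
\begin{equation}\label{eq:K}
\ip{KWv}{w}=\ip{v}{w}\qquad\text{whenever } Sw=0 .
\end{equation}

\section{Algorithm Development}\label{sec:alg}

For $\alpha,\eta,\rho>0$ and $\tau\in\{0,1\}$, consider
\begin{subequations}\label{eq:alg}
\begin{align}
x^{k+1}&=\mathcal P_X\bigl(x^k-\alpha(\nabla f(x^k)+A\T y^k)\bigr),
\label{eq:x}\\
y^{k+1}&=y^k+\tfrac1\eta\bigl(A(x^{k+1}+\tau\Delta x^{k+1})-d
+\lambda^k-\rho Wy^k\bigr),\label{eq:y}\\
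\lambda^{k+1}&=\lambda^k-\rho Wy^{k+1},\label{eq:l}
\end{align}
\end{subequations}
where $x^0,y^0$ are arbitrary and $S\lambda^0=0$. The choice $\tau=0$ is
exactly DGA \cite[Eq.~(8)]{QL}. Since $A$ is block diagonal, $\tau=1$ requires
no additional gradient, projection or communication. We write
$h=(x,y,\lambda)$ and $h^{k+1}=Th^k$. The map $T$ is continuous and preserves
the subspace $\mathcal H=\{h:S\lambda=0\}$.

Put $D=\eta I-\rho W$ and $\kappa=\lambda_{\min}(D)=\eta-\rho\|W\|$. The main
theorem of \cite{QL} asserts that, if $\tau=0$ and
\begin{equation}\label{eq:P1}
\kappa>0,\qquad \alpha l_f<1,\qquad \alpha\|A\|^2<4\kappa ,
\end{equation}
then, for suitable $\nu^{k+1}\in\partial\sigma(x^{k+1})$, the three quantities
\begin{equation}\label{eq:errors}
\|\Delta h^k\|_\Omega^2,\qquad \|S(Ax^{k+1}-d)\|^2,\qquad
\|\alpha(\nabla f(x^{k+1})+A\T y^k)+\nu^{k+1}\|^2
\end{equation}
are $o(1/k)$. Here, with $W^\dagger$ the pseudoinverse,
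\[
\Omega=\begin{bmatrix}I&-\alpha A\T&0\\0&\alpha D&0\\
0&0&\frac\alpha\rho W^\dagger\end{bmatrix}.
\]
The second theorem asserts linear contraction in some positive definite metric
when $\tau=0$, $X=\R^{np}$, Assumption~\ref{as:strong} holds, and
\begin{equation}\label{eq:P2}
\alpha<\frac2{l_f+\mu},\qquad
\eta>\max\Biggl\{
\frac{\alpha\|A\|^2}{\bigl(\frac2{l_f+\mu}-\frac1{\theta_0}\bigr)\theta_2},\
\frac{(l_f+\mu)\|A\|^2}{2\mu l_f\alpha}\Bigl(\rho\|W\|+\frac1{\theta_1}\Bigr)
\Biggr\}
\end{equation}
for some $\theta_0\in(\frac{l_f+\mu}2,\frac1\alpha]$ and $\theta_1,\theta_2>0$
with $\theta_1+\theta_2<1$. Section~\ref{sec:ex} refutes both assertions.

\section{Convergence Analysis}\label{sec:conv}

We treat a convex case and a strongly convex case together:
\begin{itemize}
\item[(C)] $\tau=1$ and $\alpha<2/l_f$. Put $\gamma=1/\alpha-l_f/2$.
\item[(S)] $\tau=0$, Assumption~\ref{as:strong} holds, and
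$\alpha\le2/(l_f+\mu)$. Put $\gamma=2\mu l_f/(l_f+\mu)$.
\end{itemize}
In both cases $0<\alpha\gamma\le1$. The only further requirement is
\begin{equation}\label{eq:cond}
\eta>\rho\|W\|+\|A\|^2/\gamma,\qquad\text{that is,}\qquad
\gamma\kappa>\|A\|^2 .
\end{equation}
It gives $\kappa/\alpha>\|A\|^2$, so the symmetric matrix
\[
\Theta=\begin{bmatrix}\frac1\alpha I&-\tau A\T&0\\-\tau A&D&0\\
0&0&\frac1\rho K\end{bmatrix}
\]
is positive definite.

By \eqref{eq:alg}, a point $h^*\in\mathcal H$ is fixed by $T$ if and only if
\[
Wy^*=0,\qquad \lambda^*=d-Ax^*,\qquad
-\nabla f(x^*)-A\T y^*\in\partial\sigma(x^*).
\]
Together with $S\lambda^*=0$, these are the KKT conditions of
\eqref{eq:problem}, and we call $h^*$ a KKT point. Such a point exists. Indeed,
a convex program with affine constraints, a finite optimal value and a feasible
point in the relative interior of its domain has a Lagrange multiplier $\bar y$
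\cite[Theorem~28.2]{Rock}. Take any solution $x^*$, and set
$y^*=1_n\otimes\bar y$ and $\lambda^*=d-Ax^*$.

\subsection{Sublinear Convergence Rate}

Both rates rest on the following lemma.

\begin{lemma}\label{lem}
Assume \textup{(C)} or \textup{(S)}, and \eqref{eq:cond}. There is $c>0$ such
that, for all $h,\tilde h\in\mathcal H$, the differences $e=h-\tilde h$ and
$e_+=Th-T\tilde h$ satisfy
\begin{equation}\label{eq:key}
\|e\|_\Theta^2-\|e_+\|_\Theta^2\ \ge\
c\bigl(\|e_+-e\|^2+(1-\tau)\|x-\tilde x\|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $e=(u,v,w)$, $e_+=(u_+,v_+,w_+)$,
$\Delta e=e_+-e=(\Delta u,\Delta v,\Delta w)$ and
$g=\nabla f(x)-\nabla f(\tilde x)$. Apply the projection inequality
$\|\mathcal P_Xa-\mathcal P_Xb\|^2\le\ip{a-b}{\mathcal P_Xa-\mathcal P_Xb}$
to \eqref{eq:x}, and take differences in \eqref{eq:y} and \eqref{eq:l}. This
gives
\[
\ip{\tfrac1\alpha\Delta u+g+A\T v}{u_+}\le0,\qquad
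D\Delta v-\tau A\Delta u=Au_++w_+,\qquad
\Delta w=-\rho Wv_+ ,
\]
where the third relation was used to eliminate $w$ from the second. By these
relations and \eqref{eq:K},
\begin{align*}
\ip{\Theta\Delta e}{e_+}
&=\ip{\tfrac1\alpha\Delta u-\tau A\T\Delta v}{u_+}
+\ip{Au_++w_+}{v_+}-\ip{v_+}{w_+}\\
&\le-\ip{g}{u_+}+(1-\tau)\ip{Au_+}{\Delta v}.
\end{align*}
Since $\Theta$ is symmetric,
$\|e\|_\Theta^2-\|e_+\|_\Theta^2
=\|\Delta e\|_\Theta^2-2\ip{\Theta\Delta e}{e_+}$.
With $z=u_+-\tau u$ and $q=\frac1\alpha\|\Delta u\|^2+2\ip{g}{u_+}$, we obtain
\begin{equation}\label{eq:drop}
\|e\|_\Theta^2-\|e_+\|_\Theta^2\ \ge\
\bigl(q-\gamma\|z\|^2\bigr)
+\bigl[\gamma\|z\|^2-2\ip{Az}{\Delta v}+\kappa\|\Delta v\|^2\bigr]
+\tfrac1\rho\|\Delta w\|_K^2 .
\end{equation}
By \eqref{eq:cond}, the square bracket is a positive definite quadratic form in
$(z,\Delta v)$. It remains to bound $q$.

In case (C), $z=\Delta u$, and \eqref{eq:coco} with $\mu=0$ gives
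\[
q\ \ge\ \tfrac1\alpha\|z\|^2+2\ip{g}{z}+\tfrac2{l_f}\|g\|^2
\ \ge\ \gamma\|z\|^2 .
\]
Hence \eqref{eq:drop} implies \eqref{eq:key}.

In case (S), $z=u_+$. Put $r=\sqrt{1-\alpha\gamma}$. By \eqref{eq:coco},
\[
\|u-\alpha g\|^2\le r^2\|u\|^2
-\alpha\bigl(\tfrac2{l_f+\mu}-\alpha\bigr)\|g\|^2\le r^2\|u\|^2 ,
\]
and therefore
\[
\alpha\bigl(q-\gamma\|z\|^2\bigr)
=\|u\|^2-2\ip{u-\alpha g}{z}+r^2\|z\|^2\ \ge\ \bigl(\|u\|-r\|z\|\bigr)^2 .
\]
As $\|u\|^2\le2(\|u\|-r\|z\|)^2+2\|z\|^2$, the right side of \eqref{eq:drop} is
at least a fixed positive multiple of
$\|u\|^2+\|z\|^2+\|\Delta v\|^2+\|\Delta w\|^2$. Since $\Delta u=z-u$,
\eqref{eq:key} follows.
\end{proof}

\begin{theorem}\label{thm:sub}
Let Assumptions \ref{as:smooth} and \ref{as:slater} hold. Assume \textup{(C)}
or \textup{(S)}, and \eqref{eq:cond}. For every $h^0\in\mathcal H$, the
sequence $h^k$ converges to a KKT point, $\|\Delta h^k\|^2=o(1/k)$, and the
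three quantities in \eqref{eq:errors} are $o(1/k)$ for suitable
$\nu^{k+1}\in\partial\sigma(x^{k+1})$.
\end{theorem}

\begin{proof}
Let $a_k=\|\Delta h^k\|_\Theta^2$ and let $h^*$ be a KKT point. For the pairs
$(h^k,h^*)$, inequality \eqref{eq:key} telescopes and gives
$\sum_ka_k<\infty$. For the pairs $(h^k,h^{k-1})$, it gives $a_{k+1}\le a_k$.
Thus
\[
ka_k\le2\sum_{k/2<j\le k}a_j\longrightarrow0 ,
\]
so $\|\Delta h^k\|^2=o(1/k)$, and hence also $\|\Delta h^k\|_\Omega^2=o(1/k)$.

By \eqref{eq:x}, the vector
$\nu^{k+1}=-\Delta x^{k+1}-\alpha(\nabla f(x^k)+A\T y^k)$ lies in
$\partial\sigma(x^{k+1})$. It satisfies
\[
\|\alpha(\nabla f(x^{k+1})+A\T y^k)+\nu^{k+1}\|
\le(1+\alpha l_f)\|\Delta x^{k+1}\| .
\]
Multiplying \eqref{eq:y} by $S$ gives
$S(Ax^{k+1}-d)=\eta S\Delta y^{k+1}-\tau SA\Delta x^{k+1}$. The other two rates
follow.

Finally, by \eqref{eq:key} the $\Theta$-distance from $h^k$ to each KKT point
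is nonincreasing, so $h^k$ has a cluster point. This point is fixed by $T$
because $\Delta h^k\to0$. The distance to it therefore decreases to zero.
\end{proof}

\begin{remark}
Conditions (C) and \eqref{eq:cond} amount to $\tau=1$, $\kappa>0$ and
$\alpha(l_f/2+\|A\|^2/\kappa)<1$. Under \eqref{eq:P1}, the same product is
less than $9/2$. Hence Theorem~\ref{thm:sub} yields every conclusion of
\cite[Theorem~3]{QL}, for every problem, graph, initial state and parameter
choice allowed there, once we set $\tau=1$ and replace $\alpha$ by $\alpha/5$.
\end{remark}

\subsection{Linear Convergence Rate}

Without local constraints, the right side of \eqref{eq:key} controls the whole
error. The next theorem concerns the unmodified DGA.

\begin{theorem}\label{thm:lin}
Let $X=\R^{np}$ and let Assumptions \ref{as:smooth}--\ref{as:strong} hold.
Assume \textup{(S)} and \eqref{eq:cond}. There is $\delta\in(0,1)$ such that,
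for every $h^0\in\mathcal H$, the KKT point $h^*=\lim h^k$ satisfies
\[
\|h^{k+1}-h^*\|_\Theta^2\le\delta\,\|h^k-h^*\|_\Theta^2,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem} and its proof for the pair $(h^k,h^*)$.
Since there is no projection, \eqref{eq:alg} gives
\begin{equation}\label{eq:solve}
\alpha A\T v=-\Delta u-\alpha g,\qquad
\rho Wv=-\Delta w-\rho W\Delta v,\qquad
w=\eta\Delta v+\rho Wv-A(u+\Delta u).
\end{equation}
As $\|g\|\le l_f\|u\|$, each of $\|A\T v\|$, $\|Wv\|$ and $\|w\|$ is at most a
constant times $\|u\|+\|\Delta e\|$.

Let $N=\ker A\T\cap\ker W$. Since $w$ lies in the range of $W$, the last
identity in \eqref{eq:solve} shows that $\Delta v\perp N$. The component of
$v=y^k-y^*$ in $N$ is thus independent of $k$, and it is zero because
$y^k\to y^*$. On $N^\perp$, the function $\|A\T v\|+\|Wv\|$ is a norm.
Consequently
\[
\|e\|_\Theta^2\le C\bigl(\|\Delta e\|^2+\|u\|^2\bigr)
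\]
for a constant $C>c$ that does not depend on $k$ or $h^0$. Now \eqref{eq:key}
gives the claim with $\delta=1-c/C$.
\end{proof}

The original parameter range is recovered under a normalization.

\begin{corollary}\label{cor}
If $\alpha\le1\le\|A\|$, then \cite[Theorem~4]{QL} holds under its own
condition \eqref{eq:P2}, with $h^*=\lim h^k$.
\end{corollary}

\begin{proof}
Take $\gamma$ as in (S) and put $b=\|A\|^2/(\alpha\gamma)$. Then $b\ge1$ since
$\alpha\gamma\le1\le\|A\|$, and $b\ge\|A\|^2/\gamma$ since $\alpha\le1$. As
$\theta_1<1$, condition \eqref{eq:P2} gives $\eta>b\rho\|W\|+b$, which implies
\eqref{eq:cond}.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

The proofs of both theorems in \cite{QL} use its Eq.~(21). The last step there
applies the identity
$2\ip{\Omega(a-b)}{a}=\|a\|_\Omega^2-\|b\|_\Omega^2+\|a-b\|_\Omega^2$, which
requires $\Omega$ to be symmetric. The matrix $\Omega$ is not symmetric when
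$A\ne0$. The following exact computations show that the statements fail too.
In both, the graph is any connected graph with $n\ge2$, and $p=m=1$, $d=0$.

\begin{example}[The sublinear theorem fails]
Let $f_i=0$, $A_i=1$ and $X_i=\R$. Assumptions \ref{as:smooth} and
\ref{as:slater} hold with any $l_f>0$. Take any parameters satisfying
\eqref{eq:P1}, so that $\alpha<4\eta$. Started from $x^0=1_n$ and
$y^0=\lambda^0=0$, DGA produces $h^k=(\xi_k1_n,\psi_k1_n,0)$, where
\begin{equation}\label{eq:osc}
\xi_{k+1}=\xi_k-\alpha\psi_k,\qquad \psi_{k+1}=\psi_k+\xi_{k+1}/\eta .
\end{equation}
The form $Q(\xi,\psi)=\xi^2-\alpha\xi\psi+\alpha\eta\psi^2$ is positive
definite because $\alpha<4\eta$. It is conserved:
\[
Q(\xi_k,\psi_k)=\xi_{k+1}^2+\alpha\xi_{k+1}\psi_k+\alpha\eta\psi_k^2
=Q(\xi_{k+1},\psi_{k+1}).
\]
The increments obey the same linear recursion and start from $(0,1/\eta)$.
Hence
\[
\|\Delta h^k\|_\Omega^2=nQ(\Delta\xi_k,\Delta\psi_k)=n\alpha/\eta
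\qquad\text{for all }k\ge1 .
\]
The other two quantities in \eqref{eq:errors} equal $n^2\xi_{k+1}^2$ and
$n\alpha^2\psi_k^2$. If either tended to zero, \eqref{eq:osc} would force both
to do so, contradicting $Q(\xi_k,\psi_k)=1$. So none of the three quantities
even tends to zero. The orbit is bounded, so the same happens with local
constraints $X_i=[-R,R]$ for large $R$.

For instance, $\alpha=\eta=1$ and $l_f=\rho\|W\|=\frac12$ satisfy
\eqref{eq:P1}, and $(\xi_k,\psi_k)$ runs through the cycle
\[
(1,0)\to(1,1)\to(0,1)\to(-1,0)\to(-1,-1)\to(0,-1)\to(1,0).
\]
Some reduction of the step size is needed even with $\tau=1$. Condition
\eqref{eq:P1} allows $\alpha=4\eta/3$ when $\rho$ and $l_f$ are small, and then
$h^k=(-1)^k(\frac\alpha21_n,1_n,0)$ solves \eqref{eq:alg} with $\tau=1$.
\end{example}

\begin{example}[The linear theorem fails]
Let $f_i(t)=\mu t^2/2$ with $\mu=l_f=1/(2\alpha)$, and let $A_i=a$ and
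$X_i=\R$. For $\theta_0=1/\alpha$ and $\theta_1=\theta_2=1/3$, condition
\eqref{eq:P2} reduces to $\eta>2a^2(\rho\|W\|+3)$. Suppose that
$\rho W\zeta=\omega\zeta$ with $\zeta\ne0$, and that
$\eta=\frac34\omega+\frac13\alpha a^2$. Substitution into \eqref{eq:alg} shows
that
\[
h^k=(-1)^k\bigl(\tfrac23\alpha a\,\zeta,\ \zeta,\ -\tfrac12\omega\zeta\bigr)
\in\mathcal H
\]
is an orbit of DGA, and it does not converge. Each of the following choices
meets both requirements on $\eta$:
\begin{enumerate}
\item[(i)] $a=1$, $\alpha=30$, $\eta=10$, $\rho\|W\|=1$, $\omega=0$ and
$\zeta=1_n$;
\item[(ii)] $a=\frac12$, $\alpha=1$, $\eta=\frac{73}{12}$,
$\rho\|W\|=\omega=8$, and $\zeta$ a top eigenvector of $W$.
\end{enumerate}
Thus neither of the two inequalities assumed in Corollary~\ref{cor} can be
deleted. Choice (i) also satisfies \eqref{eq:P1}, while
$|S(Ax^k-d)|=20n$ for all $k$. So adding strong convexity to
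\cite[Theorem~3]{QL} does not repair it unless the parameter range is changed
as well.
\end{example}

\section{Conclusions}\label{sec:end}

The two convergence theorems stated for DGA do not hold in their original form.
One inequality for pairs of states proves corrected versions of both. Applied
to an iterate and a solution, it gives summable residuals. Applied to
consecutive iterates, it gives monotone residuals, and hence the $o(1/k)$ rate.
Under strong convexity and without local constraints, it also gives linear
contraction. For general convex costs the repair is one local extrapolation
term and a smaller step, and for strongly convex costs it is the parameter
condition \eqref{eq:cond}.

\begin{thebibliography}{99}
\bibitem{QL} C.~Qiu and Z.~Lin. A distributed gradient-based algorithm for
optimization problems with coupled equality constraints. arXiv:2511.19723,
November 2025.

\bibitem{HYY} B.~He, Y.~You, and X.~Yuan. On the convergence of primal-dual
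hybrid gradient algorithm. \emph{SIAM J. Imaging Sci.}, 7:2526--2537, 2014.

\bibitem{BGP} J.~P.~Bailey, G.~Gidel, and G.~Piliouras. Finite regret and
cycles with fixed step-size via alternating gradient descent-ascent. In
\emph{Conference on Learning Theory}, 2020. arXiv:1907.04392.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for
convex problems with applications to imaging. \emph{J. Math. Imaging Vision},
40:120--145, 2011.

\bibitem{HY} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms
for a saddle-point problem: from contraction perspective. \emph{SIAM J.
Imaging Sci.}, 5:119--149, 2012.

\bibitem{Condat} L.~Condat. A primal-dual splitting method for convex
optimization involving Lipschitzian, proximable and linear composite terms.
\emph{J. Optim. Theory Appl.}, 158:460--479, 2013.

\bibitem{Vu} B.~C.~V\~u. A splitting algorithm for dual monotone inclusions
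involving cocoercive operators. \emph{Adv. Comput. Math.}, 38:667--681, 2013.

\bibitem{AS} S.~A.~Alghunaim and A.~H.~Sayed. Linear convergence of primal-dual
gradient methods and their performance in distributed optimization.
\emph{Automatica}, 117, 2020. arXiv:1904.01196.

\bibitem{DCPA} S.~A.~Alghunaim, Q.~Lyu, M.~Yan, and A.~H.~Sayed. Dual consensus
proximal algorithm for multi-agent sharing problems. \emph{IEEE Trans. Signal
Process.}, 69, 2021.

\bibitem{NPGA} J.~Li and H.~Su. NPGA: A unified algorithmic framework for
decentralized constraint-coupled optimization. \emph{IEEE Trans. Control Netw.
Syst.}, 2024. arXiv:2205.11119.

\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several
splitting schemes. In \emph{Splitting Methods in Communication, Imaging,
Science, and Engineering}. Springer, 2016. arXiv:1406.4834.

\bibitem{LT} Z.-Q.~Luo and P.~Tseng. Error bounds and convergence analysis of
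feasible descent methods: a general approach. \emph{Ann. Oper. Res.},
46:157--178, 1993.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.
\end{thebibliography}

\end{document}
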